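# Sharp consistency conditions for histogram unfolding of a Poisson intensity with a fixed or simulated folding matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong $L^2$-consistency of quasi-maximum likelihood histogram estimators of the intensity of an indirectly observed Poisson process. For a nonrandom approximate folding matrix, the conditions of Szkutnik (2000) are weakened. The misfit of the model need only be small relative to the least singular value $\sigma$ of the normalized matrix, rather than to $\sigma^2$, and the number $m$ of observation bins is not restricted. For a matrix simulated from about $N$ points, $\sigma^2$ can be replaced with $\sigma^2+m/N$. This is proved for bounded intensities, balanced binnings and injective kernels with a compactness property that holds for all kernels with a density. Suitable designs then need no eigenvalue condition and, in a narrower range, no constraint other than positivity. For exact maximum likelihood over a box, our bound on the number of unknowns is also necessary, provided that the misfit is small, the bins are well filled, the simulation is at least of the order of the sample and the median eigenvalue is $O(\sigma^2+m/N)$.

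**Key words:** Quasi-maximum likelihood, Poisson process, unfolding, discretization, Monte Carlo, implicit regularization

## 1 Introduction

Let $(E_0,\mathscr B_0,\mu)$ be a finite measure space, in which points arrive as a Poisson process with intensity $f\in L^2(\mu)$ per unit time. A point at $x$ is either lost or recorded in a second space $(E_1,\mathscr B_1)$, according to a sub-Markov kernel $K(x,dy)$. The task is to estimate $f$ from the points recorded up to time $t$.

For a known kernel, convergence rates are available for wavelet-Galerkin estimators (Antoniadis and Bigot (2006)) and for penalized likelihood (Werner and Hohage (2012)). Noisy operators are treated by Hoffmann and Reiss (2008), Kroll (2019) and Spokoiny (2025), whose estimators involve thresholding, truncation or a penalty. In high energy physics the practice is different. Both spaces are binned, the folding matrix is simulated, and the binned likelihood is increased with the EM algorithm (Vardi and Lee (1993), D'Agostini (1995)). Szkutnik (2000) gave a consistency theorem for binned likelihood estimators with an approximate matrix. Its conditions fail in several standard problems, which led to modified matrices and later to B-spline sieves (Szkutnik (2005, 2007)). Mordant et al. (2026) analyse the likelihood and its conditioning on a fixed grid.

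Zhu et al. (2025) observed in simulations that a noisy response matrix can give better unregularized solutions than the exact one, and attributed this to its smaller condition number. For least squares, it is known that errors in the design act as an implicit Tikhonov penalty (see Hirshberg (2021)). We owe this heuristic to those works. We know of no earlier consistency theorem based on it in Poisson unfolding.

We now describe the discretization. Let $A_1,\dots,A_n$ and $B_1,\dots,B_m$ be partitions of $E_0$ and $E_1$. Vectors in $\mathbb R^n$ are identified with step functions on $E_0$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. Let $\theta^0$ be the vector of the bin means of $f$, written $f_t$ when regarded as a function. The count $n_i(t)$ in $B_i$ is a Poisson process with rate $g_i^0=\int K(x,B_i)f(x)\mu(dx)$, assumed positive. Given an $m\times n$ matrix $C$ and a set $\Theta_n\subset\mathbb R^n$, the working likelihood is

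$$P_g^t=\prod_{i=1}^m \frac{(tg_i)^{n_i}}{n_i!}e^{-tg_i},\qquad g=C\theta,\quad\theta\in\Theta_n .$$

A quasi-maximum likelihood (QML) estimator is a statistic $\hat\theta\in\Theta_n$, written $\hat f_t$ as a function, such that

$$P^t_{C\hat\theta}\ge e^{-\Gamma}\sup_{\theta\in\Theta_n}P^t_{C\theta}.\tag{1}$$

Here $\Gamma\ge0$, and $\Gamma=0$ gives maximum likelihood (ML).

The design consists of the partitions, $C$, $\Theta_n$ and $\Gamma$. It is constant on nonrandom intervals $[t_k,t_{k+1})$ whose lengths are bounded away from zero. By subdividing, we take the lengths to be bounded above as well. Data-dependent change times, which Szkutnik (2000) also admits, are not considered.

Products, ratios and inequalities of vectors are componentwise. Equip $\mathbb R^m$ with $\langle x,z\rangle_0=\sum_i g_i^0x_iz_i$ and the corresponding norm $\|\cdot\|_0$. Put $\bar C=\mathrm EC$ and

$$Tv=\bar Cv/g^0,\qquad \Delta=\|T\theta^0-1\|_0,\qquad d=n+\log t .$$

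Regard $T$ as a map from $(\mathbb R^n,\|\cdot\|_2)$ to $(\mathbb R^m,\|\cdot\|_0)$. Let $\sigma^2$ be the smallest and $\bar\sigma^2$ the $\lceil n/2\rceil$-th smallest eigenvalue of $T^*T$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $t$ or on the bin.

Theorem 1 of Szkutnik (2000) assumes $\mu(A_j)\asymp n^{-1}$ and $g_i^0\asymp m^{-1}$, so that $\sigma^2\asymp mn\lambda_{\min}(C^TC)$. In our notation, its rate conditions read

$$\Delta=o(\sigma^2),\qquad n\le m=O(t^\beta\sigma^2)\ \text{ for some }\beta<1,\qquad \Gamma=O(m\log mt).\tag{2}$$

We replace them with

$$\Delta^2+\frac{d+\Gamma}{t}+\frac dN=o\Big(\sigma^2+\frac mN\Big),\tag{3}$$

where $N$ is the size of the simulation, and $N=\infty$ for a nonrandom matrix.

Section 2 treats nonrandom matrices. Section 3 treats simulated matrices, under additional assumptions on $f$, $K$ and the bins, and gives a converse to (3) for ML estimators over a box. Section 4 contains the proofs.

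## 2 General approximations

In this section $C$ is an arbitrary nonrandom matrix, whose entries may be negative.

**Theorem 1:** *Assume that:*

*F1. $\theta^0\in\Theta_n$ and $\|f_t-f\|_2\to0$.*

*F2. For a constant $\kappa\ge1$, we have $C\theta^0\ge g^0/\kappa$, and $0\le C\theta\le\kappa g^0$ for all $\theta\in\Theta_n$.*

*Then every QML estimator satisfies, with probability one,*

$$\sigma^2\|\hat f_t-f_t\|_2^2=O\big(\Delta^2+(d+\Gamma)/t\big).$$

*In particular, $\|\hat f_t-f\|_2\to0$ with probability one if (3) holds with $N=\infty$.*

*Proof:* see section 4.

For nonrandom designs, this contains Theorem 1 of Szkutnik (2000). Assumptions A1 and A3 of that paper give the convergence in F1 (its Lemma 6), and its A5 gives F2. Since $\sigma=O(1)$, (2) implies $\Delta^2=o(\sigma^2)$ and $(d+\Gamma)/t=O(t^{\beta-1}\sigma^2\log t)=o(\sigma^2)$. The method of proof belongs to the theory of minimum contrast estimators on sieves (Wong and Shen (1995), Birgé and Massart (1998)).

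The gain matters in the three examples of Szkutnik (2000). As there, suppose that $f$ has square-integrable first derivatives and that the discrete eigenvalues decay like the exact ones. Take $\Gamma=O(n)$ and $\log t=O(n)$.

- In the Wicksell problem, $\Delta\lesssim n^{-1}$ and $\sigma^2\asymp n^{-1}$. Condition (3) holds if $n^2=o(t)$.
- In emission tomography, $\Delta\lesssim n^{-1/2}$ and $\sigma^2\asymp n^{-1/2}$. Condition (3) holds if $n^{3/2}=o(t)$.
- In deconvolution of order $s$, $\Delta\lesssim n^{-1}$ and $\sigma^2\asymp n^{-2s}$. Condition (3) holds if $s<1$ and $n^{1+2s}=o(t)$.

With these bounds, (2) cannot be met in the first two examples, and it requires $s<1/2$ in the third.

The condition $\Delta=o(\sigma)$ cannot be relaxed to $\Delta=O(\sigma)$. Take $f\equiv1$ on $[0,1]$, no folding, an even number $m=n$ of equal bins, and $\Theta_n=[1/2,2]^n$. Let $u$ have alternating entries $\pm1/4$ and, for $0<s\le 1$, put

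$$C=n^{-1}\big(sI+(1-s)n^{-1}\mathbf 1\mathbf 1^T\big)\operatorname{diag}(1+u).$$

Then $\sigma\asymp s$ and $\Delta=s/4$, while $\theta'=1/(1+u)$ satisfies $C\theta'=g^0$. If $(d+\Gamma)/t=o(s^2)$, the proof of Theorem 1 with $\theta'$ in place of $\theta^0$ shows that $\hat f_t$ approaches $\theta'$ and not $f$.

## 3 Monte Carlo approximations and necessary conditions

Suppose now that a Poisson process with mean measure $N\mu$ is generated independently of the data and folded with a simulation kernel $K_t$, which may differ from $K$. The number $M_{ij}$ of points that go from $A_j$ to $B_i$ is Poisson with mean $N\bar c_{ij}$, where

$$\bar c_{ij}=\int_{A_j}K_t(x,B_i)\,\mu(dx).$$

These numbers are independent. We take $C=[M_{ij}/N]$ and write $\alpha=m/N$. The matrices used on different time intervals may depend on each other in any way. Put $K\phi(x)=\int\phi(y)K(x,dy)$ and $\nu(B)=\int K(x,B)\mu(dx)$.

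**Theorem 2:** *Assume that:*

*M1. $f$ is bounded and F1 holds.*

*M2. $g_i^0\asymp(\bar C\theta^0)_i\asymp\sum_j\bar c_{ij}\asymp m^{-1}$ and $\sum_i\bar c_{ij}\asymp\mu(A_j)\asymp n^{-1}$.*

*M3. If $v\in L^2(\mu)$ and $\int vK(\cdot,B)\,d\mu=0$ for all $B\in\mathscr B_1$, then $v=0$. The set $\{K\phi:\|\phi\|_\infty\le1\}$ is relatively compact in $L^2(\mu)$.*

*M4. $\sup_{\|\phi\|_\infty\le1}\|K_t\phi-K\phi\|_2\to0$, and every $B\in\mathscr B_1$ is a limit in $\nu$-measure of unions of bins.*

*M5. $m\log(mt)=o(N)$.*

*Then $\|\hat f_t-f\|_2\to0$ with probability one in each of the following cases.*

*(a) $\Theta_n\subset[0,b]^n$ for a constant $b$, $\hat\theta$ is any QML estimator, and (3) holds.*

*(b) $\Theta_n=[0,\infty)^n$, $\hat\theta$ is an ML estimator or any QML estimator produced by an EM step, $m\log t=O(t)$ and, with $L=\min(\sqrt n,N/m)$,*

$$L\Delta^2+\frac{Ld+\Gamma}{t}+\frac{L^2d}{N}=o\Big(\frac mN\Big).\tag{4}$$

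*Proof:* see section 4.

The first part of M3 is identifiability. The second part holds whenever $K(x,\cdot)$ has a density with respect to a $\sigma$-finite measure, by weak compactness and dominated convergence. It also holds when the folding operator is compact into $L^2$ of a finite measure. Condition M2 holds if $K_t=K$, both $f$ and $K(\cdot,E_1)$ are bounded away from zero, $f$ is bounded, and the bins have comparable $\mu$- and $\nu$-measures. When $K_t=K$, M2 and the Cauchy–Schwarz inequality give $\Delta\lesssim\|f_t-f\|_2$.

No assumption is made on the degree of ill-posedness. For instance, let $K_t=K$, $N\asymp t$, $m\asymp t/\log^2t$ and $n\asymp t^p$ with $0<p<1$. Then (4) holds for ML as soon as $\|f_t-f\|_2=o(\log^{-2}t)$. Under M1–M4, this single design makes the limit of the EM algorithm strongly consistent, without a penalty, early stopping or an upper bound on $\theta$.

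Theorem 2 cannot be obtained by applying Theorem 1 conditionally on $C$. If $\sigma^2\lesssim\alpha$, the simulated matrix has a misfit of order $\sqrt\alpha$, and its least singular value is $O(\sqrt\alpha)$. Thus even the condition of Theorem 1 fails. The proof shows that this misfit is asymptotically harmless because of its direction.

Our next theorem is a converse to Theorems 1 and 2(a).

**Theorem 3:** *Suppose either that $C$ is nonrandom and F1, F2 hold (then put $\alpha=0$), or that M1–M5 hold and $t=O(N)$. Let $\Theta_n=[a,b]^n$ with $0<a<\inf f\le\sup f<b$. Assume that*

$$\mu(A_j)\asymp n^{-1},\quad g_i^0\asymp m^{-1},\quad \log t\lesssim n\le m,\quad m\log t=o(t),\quad\Delta^2=O(\bar\sigma^2+\alpha).$$

*If every ML estimator is $L^2$-consistent in probability, then $n/t=o(\bar\sigma^2+\alpha)$.*

*Consequently, if also $\bar\sigma^2=O(\sigma^2+\alpha)$ and $\Delta^2=o(\sigma^2+\alpha)$, then all ML estimators are strongly $L^2$-consistent if and only if*

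$$n/t=o(\sigma^2+\alpha).$$

*Proof:* see section 4.

The condition $\bar\sigma^2=O(\sigma^2+\alpha)$ holds when the eigenvalues of $T^*T$ decay like a power of their index. It also holds when half of them lie below $\alpha$, as in the following severely ill-posed example.

**Corollary:** *Let $E_0=E_1$ be the circle with Lebesgue measure and equal bins, and let $K_t=K$ be convolution with a fixed wrapped Gaussian density. Let $f$ and $\Theta_n$ be as in Theorem 3, and let*

$$n\asymp t^{p_1},\quad m\asymp t^{p_2},\quad N\asymp t^{p_3},\qquad 0<p_1<p_2<1\le p_3\le p_2+2p_1 .$$

*Then all ML estimators are strongly $L^2$-consistent if and only if $p_3<1+p_2-p_1$. In that case, if $f$ belongs to the Sobolev space $H^s$ for some $s>0$, then $\|\hat f_t-f\|_2=O((\log t)^{-s/2})$ with probability one.*

With $n\asymp t^{1/2}$ and $m\asymp t^{3/4}$, consistency holds for $N=t$ and fails for $N=t^{3/2}$. A more accurate matrix can therefore destroy it. The rate is attained without knowledge of $s$. Its order cannot be improved uniformly over a Sobolev ball, even for a known kernel (cf Fan (1991)). To see this, compare a constant $f$ with $f+ck^{-s}\cos 2\pi kx$, where $k$ is a large multiple of $\sqrt{\log t}$.

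We do not prove a converse for $N=o(t)$, and we do not claim that (4) is sharp.

## 4 Auxiliary results and proofs

Write $y_i=n_i(t)/t$, $g^*=C\theta^0$ and $\hat v=\hat\theta-\theta^0$, and put

$$\hat Tv=Cv/g^0,\qquad Z=\hat T-T,\qquad U=Z\theta^0,\qquad\zeta=g^0/g^*-1 .$$

For a nonrandom matrix, $Z=0$. On $[t_k,t_{k+1})$, all radii and bounds are evaluated at $t_k$, which changes only constants. Since $\sum_k t_k^{-2}<\infty$, the Borel–Cantelli lemma allows us to discard events of probability $O(t_k^{-2})$. We call such events *negligible*.

Let $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise, and put $H(x)=\sum_ig_i^0h(x_i)$. The function $H$ is even and convex, and $H(sx)\le sH(x)$ for $0\le s\le1$. Since $\sqrt{h(x)}/|x|$ is nonincreasing in $|x|$, the function $\sqrt H$ is subadditive. Also,

$$2H(x)\le\|x\|_0^2\le2\max(1,\|x\|_\infty)H(x).\tag{5}$$

We use the usual volume bound. If $V$ is a compact, convex, symmetric set of dimension at most $n$, then every $V'\subset V$ has an *$\eta$-net*, that is, a set $\mathcal N\subset V'$ with $V'\subset\mathcal N+\eta V$, of cardinality at most $(1+2/\eta)^n$.

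When $g^*>0$, put $\ell(v)=t^{-1}\log(P^t_{g^*+Cv}/P^t_{g^*})$. This function is concave and $\ell(0)=0$, so (1) gives

$$\ell(s\hat v)\ge-\Gamma/t\qquad(0\le s\le1).\tag{6}$$

The first two lemmas control the noise in the data.

**Lemma 1:** *Let $\pi_i$ be finitely many independent Poisson processes with rates $\lambda_i$. Let $V$ be a compact, convex, symmetric set of dimension at most $q$, on which $\sum\lambda_ix_i^2\le s^2$ and $\|x\|_\infty\le L$. Let the functions $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$. For $u\ge q\ge1$, with probability at least $1-e^{-u}$,*

$$\sup_{t'\le t}\,\sup_{x\in V}\Big|\sum_i(\pi_i(t')-t'\lambda_i)\phi_i(x_i)\Big|\lesssim s\sqrt{tu}+Lu .$$

*Proof:* The inner supremum $S(t')$ is a right-continuous submartingale. The difference between $\pi(t)$ and an independent copy is a Poisson sample $(I_l)$ with means $2t\lambda_i$, marked with independent random signs $\epsilon_l$.

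The contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) states that, for convex increasing $F$,

$$\mathrm EF\Big(\tfrac12\sup_x\Big|\sum_l\epsilon_l\phi_{I_l}(x_{I_l})\Big|\Big)\le \mathrm EF\Big(\sup_x\Big|\sum_l\epsilon_lx_{I_l}\Big|\Big).$$

The last supremum is at most twice the maximum of $\sum_l\epsilon_lx_{I_l}$ over a $1/2$-net. By symmetrization, for $0<4zL\le1$,

$$\mathrm Ee^{zS(t)}\le5^q\max_{x\in V}\exp\Big(2t\sum_i\lambda_i(\cosh 4zx_i-1)\Big)\le5^qe^{32tz^2s^2}.$$

Doob's inequality with $z=\min(\sqrt{u/t}/s,\,1/(4L))$ completes the proof.

**Lemma 2:** *Fix $C$ with $g^*\asymp g^0$, and fix $s,L>0$. There is a constant $c>0$ such that, outside a negligible event,*

$$\ell(v)\le O\big(s\sqrt{d/t}+Ld/t\big)+\langle\zeta,\hat Tv\rangle_0-cH(\hat Tv)$$

*for all $t\in[t_k,t_{k+1})$ and all $v$ with $\|\hat Tv\|_0\le s$, $\|\hat Tv\|_\infty\le L$ and $Cv\ge-g^*/2$.*

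*Proof:* With $r=Cv/g^*$,

$$\ell(v)=\sum_i(y_i-g_i^0)\log(1+r_i)+\langle\zeta,\hat Tv\rangle_0-\sum_ig_i^0\big(r_i-\log(1+r_i)\big).$$

Comparing derivatives gives $r_i-\log(1+r_i)\ge h(r_i)/2\gtrsim h((\hat Tv)_i)$. For the first sum, apply Lemma 1 in the range of $\hat T$, with $u=2d$ and the functions $x\mapsto\log(1+\max(xg_i^0/g_i^*,-1/2))$. Their Lipschitz constants are bounded.

The next lemma concerns a single row of the simulated matrix.

**Lemma 3:** *Let $M_j$ be independent Poisson variables with means $\lambda_j$, and let $U'=\sum a_j(M_j-\lambda_j)$ and $W=\sum b_j(M_j-\lambda_j)$. Suppose that all $|a_j|$, all $|b_j|$ and both variances are at most $\tau$. Let $X$ be one of*

$$h(W),\qquad h'(U')W,\qquad h(x+W)-h(x)-h'(x)W\quad(x\in\mathbb R).\tag{7}$$

*Then $\log \mathrm Ee^{z(X-\mathrm EX)}\le288z^2\tau\,\mathrm EW^2$ for $|z|\le1/(128\tau)$.*

*Proof:* We may assume $\mathrm EW^2>0$. For $|u|\tau\le1$, exponential tilting and the Cauchy–Schwarz inequality give

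$$\mathrm EW^2e^{uU'}=\mathrm Ee^{uU'}\Big[\sum\lambda_jb_j^2e^{ua_j}+\Big(\sum\lambda_jb_j(e^{ua_j}-1)\Big)^2\Big]\le e^{u^2\tau}(3+4u^2\tau)\,\mathrm EW^2\le4e^{2u^2\tau}\mathrm EW^2 .$$

Take $u=\pm\min(x,1)/(4\tau)$. Under the probability with density $W^2/\mathrm EW^2$, the event $|U'|\ge x$ then has probability at most $8e^{-h(x)/(4\tau)}$. Integration gives $\mathrm EW^2e^{h(U')/(8\tau)}\le9\,\mathrm EW^2$. The same bound holds with $W$ in place of $U'$. Hence $Y=h(U')+h(W)$ satisfies $\mathrm EW^2e^{Y/(16\tau)}\le9\,\mathrm EW^2$.

Each variable in (7) satisfies $|X|\le4Y$ and $X^2\le2W^2Y$. For the second one, use $|h'(U')W|\le h'(U')^2/2+h(W)$ and $h'(U')^2\le2h(U')$. For the third, use $0\le X\le\min(W^2/2,2|W|)$. Therefore

$$\mathrm EX^2e^{|zX|}\le2\,\mathrm EW^2Ye^{Y/(32\tau)}\le576\,\tau\,\mathrm EW^2 ,$$

and the inequality $e^x\le1+x+x^2e^{|x|}/2$ completes the proof.

In Lemmas 4 and 5 and Proposition 1 we assume M1–M5. Define

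$$w=\sum_i\frac{K_t(\cdot,B_i)}{mg_i^0},\qquad Q(v)=H(Tv)+\alpha\|v\|_2^2 .$$

A direct calculation and M2 give

$$\mathrm E\langle Zu,Zv\rangle_0=\alpha\int wuv\,d\mu,\qquad \mathrm E\|Zv\|_0^2\asymp\alpha\|v\|_2^2 .\tag{8}$$

For $1\le L\lesssim1/\alpha$ and $\delta>0$, put

$$\varepsilon=L\sqrt{d/N},\qquad V=\{v:\|v\|_\infty\le L,\ Q(v)\le\delta^2\},\qquad V'=\{v\in V:Q(v)=\delta^2,\ v\ge-\theta^0\}.$$

Part (iii) of the following lemma is the regularizing effect of the simulation.

**Lemma 4:** *Let $\delta\ge\varepsilon$. Outside a negligible event, with constants that do not depend on $\delta$:*

*(i) $\|U\|_\infty+\|Z1\|_\infty\lesssim\sqrt{\alpha\log mt}$ and $\|U\|_0^2\lesssim\alpha+\varepsilon^2$;*

*(ii) $H(\hat Tv)\lesssim\delta^2$ on $V$;*

*(iii) $H(\hat Tv)\ge c\delta^2-O(\varepsilon\delta)$ on $V'$, for some $c>0$;*

*(iv) $|\langle U,\hat Tv\rangle_0-\alpha\int wf_tv\,d\mu|\lesssim(\varepsilon+\alpha)\delta$ on $V$.*

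*Proof:* Fix $v$ with $\|v\|_\infty\lesssim L$ and write

$$W_i=(Zv)_i=\sum_j\frac{v_j}{Ng_i^0}(M_{ij}-N\bar c_{ij}).$$

By M2, the coefficients are $O(\alpha L)$ and the variance is $O(\alpha L^2)$. Thus Lemma 3 applies to $(U_i,W_i)$ with $\tau\asymp\alpha L^2$. Let $X_i$ be of one of the forms (7). The rows are independent, so Chernoff's bound and (8) show that, for any fixed $q$,

$$\Big|\sum_ig_i^0(X_i-\mathrm EX_i)\Big|\lesssim\varepsilon\sqrt\alpha\,\|v\|_2+\varepsilon^2\tag{9}$$

with probability at least $1-2e^{-qd}$. For $v\in V$, the right side is $O(\varepsilon\delta)$. With $q$ large, (9) holds simultaneously on an $\eta$-net with any fixed $\eta$, outside a negligible event.

(i) The variables $U_i$ and $(Z1)_i$ have coefficients and variances $O(\alpha)$. The first bound follows from Bernstein's inequality, a union bound and M5. In particular $\|U\|_\infty\le1$, so $\|U\|_0^2=2H(U)$. The second bound now follows from (8) and (9) with $v=\theta^0$.

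(ii) By (8) and (9), $H(Zv)\lesssim\delta^2$ on a $1/4$-net of $V$. Subadditivity shows that $\sup_V\sqrt{H(Zv)}$ is at most twice the maximum over the net. Finally, $H(\hat Tv)\le2H(Tv)+2H(Zv)$.

(iii) Fix $v\in V'$, and write $x_i=(Tv)_i$ and $s_i^2=\mathrm EW_i^2$. Jensen's inequality gives $\mathrm Eh(x_i+W_i)\ge h(x_i)$. Since $\alpha L\lesssim1$, the coefficients of $W_i$ are bounded by a constant $R\ge1$. From $h(x)\ge1-\cos(x/R)$ we obtain

$$\mathrm Eh(x_i+W_i)\ge1-|\mathrm Ee^{\mathrm iW_i/R}|\ge1-e^{-s_i^2/(3R^2)}\gtrsim\min(s_i^2,1).$$

Moreover $|v|\le v+2\theta^0$, so that $s_i^2\lesssim\alpha L\,(T|v|)_i\lesssim1+|x_i|$. It follows that $s_i^2\lesssim\min(s_i^2,1)+h(x_i)$. Summing over $i$ and using (8), we get $\mathrm EH(\hat Tv)\gtrsim Q(v)=\delta^2$.

Now $H(\hat Tv)$ is the sum of $H(Tv)$, a sum of variables of the third form in (7), and

$$\langle h'(Tv),Zv\rangle_0=N^{-1}\sum_{i,j}(M_{ij}-N\bar c_{ij})h'(x_i)v_j .$$

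We have $\sum\bar c_{ij}h'(x_i)^2v_j^2\lesssim L^2\delta^2$. By Lemma 1, applied to a segment, the last term is $O(\varepsilon\delta)$ with probability at least $1-e^{-qd}$. Hence $H(\hat Tv)\ge c_1\delta^2-O(\varepsilon\delta)$ on an $\eta$-net of $V'$, where $c_1>0$ does not depend on $\eta$.

Any $v\in V'$ equals $v'+\eta v''$ with $v'$ in the net and $v''\in V$. Then

$$H(\hat Tv)\ge\tfrac12H(\hat Tv')-\eta H(\hat Tv'').$$

By (ii), a sufficiently small fixed $\eta$ gives (iii).

(iv) First,

$$\langle U,Tv\rangle_0=N^{-1}\sum_{i,j}(M_{ij}-N\bar c_{ij})\theta_j^0(Tv)_i .$$

On $V$ we have $\|Tv\|_\infty\lesssim L$ and, by (5), $\|Tv\|_0^2\lesssim L\delta^2$. Lemma 1 bounds this term by $O(\varepsilon\delta)$, uniformly on $V$.

Next, on the event in (i), $\langle U,Zv\rangle_0=\langle h'(U),Zv\rangle_0$. The latter is linear in $v$, so (9) and a $1/2$-net show that it is uniformly within $O(\varepsilon\delta)$ of its mean. We have $|U_i-h'(U_i)|\le U_i^2$ and $\mathrm EU_i^4\lesssim\alpha^2$. Hence this mean differs from $\mathrm E\langle U,Zv\rangle_0$ by $O(\alpha\sum g_i^0s_i)=O(\alpha\delta)$. Formula (8) completes the proof.

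The integral in (iv) is a systematic drift of the likelihood, and identifiability is what makes it small. Define

$$\omega=\inf_\phi\big\{\|wf_t-K_t\phi\|_2+\sqrt\alpha\,\|\phi\|_\infty\big\},$$

where $\phi$ ranges over the functions that are constant on the bins $B_i$.

**Lemma 5:** *We have $\omega\to0$. If $\delta\le1$, then $|\alpha\int wf_tv\,d\mu|\lesssim\sqrt\alpha\,\omega\delta$ on $V$.*

*Proof:* We have $w=K_t\phi_t$ with uniformly bounded $\phi_t$. By M1 and M4, $\|wf_t-fK\phi_t\|_2\to0$. By M3, the functions $fK\phi_t$ lie in a fixed compact subset of $L^2(\mu)$, and the functions $K\phi$ with simple $\phi$ are dense in $L^2(\mu)$. Given $\eta>0$, finitely many such $K\phi$ therefore approximate the compact set to within $\eta$.

By M4, each of these simple functions is an $L^2(\nu)$-limit of uniformly bounded functions that are constant on the bins. Since $\|K\phi\|_2\le\|\phi\|_{L^2(\nu)}$ and $\alpha\to0$, another use of M4 gives $\limsup\omega\le\eta$.

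For the second claim, let $\phi$ be constant on the bins and $v\in V$. Then

$$\Big|\int vK_t\phi\,d\mu\Big|=|\langle\phi,Tv\rangle_0|\lesssim\|\phi\|_\infty\big(\sqrt{H(Tv)}+H(Tv)\big)\lesssim\|\phi\|_\infty\delta .$$

Combine this with $\|v\|_2\le\delta/\sqrt\alpha$.

These bounds combine into the following localization result.

**Proposition 1:** *Let $1\le L\lesssim1/\alpha$ and, for a sufficiently large constant $\Lambda$, put*

$$\delta^2=\Lambda\Big(L\Delta^2+\frac{Ld+\Gamma}t+\frac{L^2d}N+\alpha\omega^2+\alpha^2\log mt\Big).\tag{10}$$

*If $k$ is large and $\delta\le1$, then, outside a negligible event, $\ell(v)<-\Gamma/t$ for all $t\in[t_k,t_{k+1})$ and all $v\in V'$ with $v\ge-\theta^0/2$.*

*Proof:* Work on the event of Lemma 4. There $g^*\asymp g^0$. For $v\in V$, the vector $x=\hat Tv$ satisfies $\|x\|_\infty\le L\|\hat T1\|_\infty\lesssim L$, $H(x)\lesssim\delta^2$ and $\|x\|_0\lesssim\sqrt L\,\delta$.

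Put $e=T\theta^0-1$. Since $g^*/g^0=1+e+U$,

$$\zeta+U=\frac{U^2-e(1-U)}{1+e+U},\qquad\text{so}\qquad|\zeta_i+U_i|\lesssim|e_i|+U_i^2 .$$

The first term contributes $\sum g_i^0|e_ix_i|\lesssim\sqrt L\,\Delta\delta$. For the second, separate the indices with $|x_i|\le1$ from the others and use Lemma 4(i):

$$\sum_ig_i^0U_i^2|x_i|\le\|U\|_\infty\|U\|_0\sqrt{2H(x)}+2\|U\|_\infty^2H(x)\lesssim\alpha\sqrt{\log mt}\;\delta+o(\delta^2).$$

Together with Lemmas 4(iv) and 5, this yields

$$|\langle\zeta,x\rangle_0|\lesssim\big(\sqrt L\,\Delta+\varepsilon+\sqrt\alpha\,\omega+\alpha\sqrt{\log mt}\big)\delta+o(\delta^2)\lesssim\big(\Lambda^{-1/2}+o(1)\big)\delta^2 .$$

Now apply Lemma 2 conditionally on $C$, and use Lemma 4(iii). For the stated $v$ we obtain

$$\ell(v)\le-\big(c-O(\Lambda^{-1/2})-o(1)\big)\delta^2,$$

where the constants do not depend on $\Lambda$. Since $\Gamma/t\le\delta^2/\Lambda$, the proposition follows.

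*Proof of Theorem 1:* Put $\delta^2=\Lambda(\Delta^2+(d+\Gamma)/t)$ and suppose that $\|T\hat v\|_0\ge2\delta$. Choose $s\le1/2$ such that $v=s\hat v$ has $\|Tv\|_0=\delta$. By F2,

$$\|Tv\|_\infty\le\kappa,\qquad Cv\ge-g^*/2,\qquad\|\zeta\|_0\le\kappa\Delta .$$

Outside a negligible event, Lemma 2 and (5) give $\ell(v)\le-(c-O(\Lambda^{-1/2}))\delta^2$. For large $\Lambda$ this contradicts (6). Hence $\sigma\|\hat v\|_2\le\|T\hat v\|_0<2\delta$, and F1 completes the proof.

*Proof of Theorem 2:* (a) Take $L=\max(1,b)$ in (10). By (3), M5 and Lemma 5, $\delta^2=o(\sigma^2+\alpha)$. Since $\sigma\lesssim1$ by M2, we have $\delta\to0$.

If $Q(\hat v/2)\ge\delta^2$, then some $s\hat v$ with $s\le1/2$ lies in $V'$ and is at least $-\theta^0/2$. Outside a negligible event, this contradicts (6) and Proposition 1. So $Q(\hat v/2)<\delta^2$. The vector $T\hat v$ is bounded, and (5) gives $Q(\hat v/2)\gtrsim(\sigma^2+\alpha)\|\hat v\|_2^2$. Thus, with probability one,

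$$\|\hat f_t-f_t\|_2^2=O\Big(\frac{\Delta^2+(d+\Gamma)/t+d/N}{\sigma^2+\alpha}+\omega^2+\alpha\log mt\Big),\tag{11}$$

which tends to zero.

(b) Condition (4) implies $n=o(m)$. By M2 and M5, the event that $C$ has a zero column is then negligible. Since $m\log t=O(t)$, we also have $\max_iy_i\lesssim1/m$ outside a negligible event.

An EM step maps $\theta\ge0$ to

$$\theta_j^+=\frac1{\sum_ic_{ij}}\sum_iy_i\frac{c_{ij}\theta_j}{(C\theta)_i},$$

and every ML estimator is a fixed point of this map. The last fraction is at most one and vanishes when $M_{ij}=0$, so it is at most $M_{ij}$. Therefore $\theta_j^+\le N\max_iy_i\lesssim N/m$. This proves $\|\hat v\|_\infty\lesssim N/m$.

Apply Proposition 1 with $L$ a large constant multiple of $\min(\sqrt n,N/m)$. By (4), $\delta^2=o(\alpha)$. If $Q(s\hat v)=\delta^2$ for some $s\le1/2$, then $\|s\hat v\|_2\le1$, and M2 gives $\|s\hat v\|_\infty\lesssim\sqrt n$. Hence $s\hat v\in V'$, and we reach the same contradiction as in (a). Consequently $\alpha\|\hat v\|_2^2\le4\delta^2=o(\alpha)$.

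*Proof of Theorem 3:* Put $\rho=\sqrt{n/t}$, which tends to zero. Let $\hat\theta$ be the lexicographically smallest maximizer of the likelihood. Suppose that $\bar\sigma^2+\alpha\lesssim\rho^2$ along a sequence of times and that $\|\hat v\|_2\to0$ in probability. We derive a contradiction along this sequence.

The proofs of Theorems 1 and 2(a), together with Lemma 4, give

$$\|\hat T\hat v\|_0+\|\zeta\|_0=O_P(\rho).$$

The vector $\xi=y/g^0-1$ satisfies $\|\xi\|_\infty=o_P(1)$, because $m\log t=o(t)$. Put $\eta=(m\log t/t)^{1/4}$ and

$$I=\{i:|(\hat T\hat v)_i|+|\zeta_i|>\eta\},\qquad J=\{j:\hat\theta_j\in\{a,b\}\}.$$

Markov's inequality gives $|I|=O_P(m\rho^2/\eta^2)=o_P(n/\log t)$. Since $\theta^0$ stays away from the faces of the box, $|J|=o_P(n)$.

With $r=(1+\zeta)\hat T\hat v$, we have, outside $I$,

$$\frac y{C\hat\theta}-1=\xi+\zeta+\xi\zeta-\frac{(1+\xi)(1+\zeta)^2}{1+r}\,\hat T\hat v=\xi+\zeta-\hat T\hat v+R.\tag{12}$$

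The remainder $R$, set to zero on $I$, satisfies $\|R\|_0=o_P(\rho)$.

By (8), the squared Hilbert–Schmidt norm of $Z$ is $O_P(\alpha n)$. So all but at most $n/4$ of the singular values of $Z$ are $O_P(\sqrt\alpha)$. By the minimax principle, the $\lceil n/4\rceil$ smallest singular values of $\hat T$ are $O_P(\bar\sigma+\sqrt\alpha)=O_P(\rho)$. Let $F_0$ be the span of the corresponding right singular vectors. It depends only on $C$. Uniformly in $u\in F_0$,

$$|\langle\hat T\hat v,\hat Tu\rangle_0|\le O_P(\rho)\|\hat v\|_2\|\hat Tu\|_0=o_P(\rho)\|\hat Tu\|_0 .\tag{13}$$

Define

$$S(I,J)=\{\hat Tu:\ u\in F_0,\ u=0\text{ on }J,\ \hat Tu=0\text{ on }I\}.$$

Since $\hat\theta$ is an extreme point of the set of maximizers, $\hat T$ is injective on the vectors that vanish on $J$. Hence $\dim S(I,J)\ge n/4-|I|-|J|$.

The derivative of the log-likelihood at $\hat\theta$ vanishes in every direction $u$ that is zero on $J$. By (12) and (13), the orthogonal projection onto $S=S(I,J)$ therefore satisfies

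$$\|\Pi_S(\xi+\zeta)\|_0=o_P(\rho).\tag{14}$$

We now use Corollary 2.4 of Rudelson and Vershynin (2013). It states that if $X$ has independent, centered, uniformly sub-Gaussian coordinates of variance one, then, for every matrix $A$ and vector $z$,

$$\mathrm P\big(\|AX-z\|<\tfrac12\|A\|_{HS}\big)\le2\exp\big(-c\|A\|_{HS}^2/\|A\|^2\big).$$

The variables $\sqrt{tg_i^0}\,\xi_i1\{|\xi_i|\le1\}$ are independent and, by Bernstein's inequality, uniformly sub-Gaussian. Their variances tend to one uniformly, and their means can be absorbed into $z$. Thus there is $c>0$ such that, for every subspace $S$ that is determined by $C$ and has dimension at least $n/8$,

$$\mathrm P\big(\|\Pi_S(\xi+\zeta)\|_0<c\rho,\ \|\xi\|_\infty\le1\ \big|\ C\big)\le2e^{-cn}.$$

With probability tending to one, $(I,J)$ belongs to a nonrandom family of pairs with $|I|=o(n/\log t)$ and $|J|=o(n)$. Since $m\le t$, this family has $e^{o(n)}$ members. A union bound contradicts (14), which proves the first assertion.

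The second assertion follows from the first and from Theorems 1 and 2(a), because $d\asymp n$ and $d/N\lesssim n/t$.

*Proof of the Corollary:* The Fourier coefficients of the kernel are nonzero and of the form $e^{-ck^2}$, and M1–M5 hold. The singular values of $T$ are dominated, up to a constant, by those of the convolution. Hence $\bar\sigma^2=o(\alpha)$. The kernel is Lipschitz and $f-f_t$ has mean zero on each bin, so

$$\Delta^2\lesssim n^{-2}\|f-f_t\|_2^2\lesssim\alpha\|f-f_t\|_2^2 .$$

Theorem 3 gives the criterion $n/t=o(m/N)$, that is, $p_3<1+p_2-p_1$.

Suppose that this holds and that $f\in H^s$. Then $\|f-f_t\|_2\lesssim n^{-\min(s,1)}$, and all terms in (11) other than $\omega^2$ are bounded by a negative power of $t$. The function $w$ is the convolution of a uniformly bounded function with the kernel. So each of its derivatives is uniformly bounded, and $wf$ is bounded in $H^s$.

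The Fourier sum of $wf$ up to frequency $\eta\sqrt{\log t}$ approximates it to within $O((\log t)^{-s/2})$. This sum equals $K\phi$ for a trigonometric polynomial $\phi$ with $\|\phi\|_\infty+\|\phi'\|_\infty\lesssim t^{c\eta^2}$. Replacing $\phi$ with its bin means gives

$$\omega\lesssim(\log t)^{-s/2}+\|f-f_t\|_2+t^{c\eta^2}\big(m^{-1}+\sqrt\alpha\big).$$

For a small fixed $\eta$, the first term dominates. This completes the proof.

## References

[1] Antoniadis A, Bigot J (2006) Poisson inverse problems. Ann Stat 34:2132–2158

[2] Birgé L, Massart P (1998) Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli 4:329–375

[3] D'Agostini G (1995) A multidimensional unfolding method based on Bayes' theorem. Nuclear Instruments and Methods A362:487–498

[4] Fan J (1991) On the optimal rates of convergence for nonparametric deconvolution problems. Ann Stat 19:1257–1272

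[5] Hirshberg DA (2021) Least squares with error in variables. arXiv:2104.08931

[6] Hoffmann M, Reiss M (2008) Nonlinear estimation for linear inverse problems with error in the operator. Ann Stat 36:310–336

[7] Kroll M (2019) Nonparametric intensity estimation from noisy observations of a Poisson process under unknown error distribution. Metrika 82:961–990

[8] Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Springer Berlin

[9] Mordant G, Evans L, Silva-Sánchez D, Cossio P, Lederman R (2026) On the discretization of the object space in inverse problems with application to cryo-electron microscopy. arXiv:2609.01688

[10] Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-gaussian concentration. Electron Commun Probab 18(82):1–9

[11] Spokoiny V (2025) Estimation and inference in error-in-operator model. arXiv:2504.11834

[12] Szkutnik Z (2000) Unfolding intensity function of a Poisson process in models with approximately specified folding operator. Metrika 52:1–26

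[13] Szkutnik Z (2005) B-splines and discretization in an inverse problem for Poisson processes. J Multivariate Anal 93:198–221

[14] Szkutnik Z (2007) Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm. Opuscula Mathematica 27(1)

[15] Vardi Y, Lee D (1993) From image deblurring to optimal investments: maximum likelihood solutions for positive linear inverse problems. J Roy Statist Soc B55:569–612

[16] Werner F, Hohage T (2012) Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. Inverse Problems 28:104004

[17] Wong WH, Shen X (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann Stat 23:339–362

[18] Zhu H, Marini AC, Kuusela M, Wasserman L (2025) Response matrix estimation in unfolding differential cross sections. arXiv:2509.00892
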